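# Exact convergence rates of Boost-Boost algorithms and the size of the dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Boost-Boost algorithms of Champion, Cierco-Ayrolles, Gadat and Vignes share $k$ Boosting steps among $m$ tasks, on a dictionary of $p$ atoms. The next task is the one with the largest residual, or the one with the largest sum of squared correlations. We determine how the worst-case error of both rules depends on $k$, $m$ and $p$, for every step length and with no assumption on the dictionary. For unit steps and $p\gg\log(k/m)$, the error of the second rule is $\min\{1,p^{0.133\ldots}(k/m)^{-0.182\ldots}\}$, up to an arbitrarily small loss in the exponent. The proof rests on a new property of ordinary $\mathbb L_2$-Boosting: $O(\log k)$ atoms suffice to make it essentially as slow as on any dictionary, and $o(\log k)$ atoms do not. With noise, the second rule is consistent in the worst case only when $p=o(n)$.

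**Keywords** Boosting, matching pursuit, multi-task regression, rate of convergence.

## 1 Introduction

**Context** Champion et al. [CCGV14] approximate $m$ functions $f^1,\dots,f^m$ on a common dictionary $\mathcal D=(g_1,\dots,g_p)$. Each iteration of their Boost-Boost algorithms chooses a task and applies one Boosting step to it. The task maximises either the *Residual $L^2$ norm* or the *$\mathcal D$-Correlation sum*. Their approximation bound for the first rule holds on any dictionary. For the second rule they assume eigenvalue bounds and, with $n$ noisy observations, that $p$ grows more slowly than $n^{1/4}$.

We ask what the second rule costs when nothing is assumed. Let $k^{-\alpha}$ be the worst-case rate of single-task Boosting. We show that the cost is a factor $p^{\alpha/(1+2\alpha)}$.

The difficulty lies in the lower bound. A neglected task must have a large residual, although the *sum* of its squared correlations is small. The known slow examples use a new atom at every step, so they contribute many terms to this sum. This raises a second question: how few atoms can make Boosting slow? The answer is of order $\log k$.

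**Related works** For unit steps, the bound $\alpha\ge1/6$ of DeVore and Temlyakov [DT96] was eventually improved to $0.182\ldots$ by Sil'nichenko [Sil04]. Following Livshitz and Temlyakov [LT03], Klusowski and Siegel [KS23] proved that this value is sharp. Their example needs about $k$ atoms to remain slow for $k$ steps. Theorem 2.1 reduces this to the optimal order $\log k$, for every step length.

Two ideas come from [LT03, KS23]: prescribing the residuals before defining the atoms, and looking for self-similar examples. Tracking the accumulated step lengths goes back to [DT96], and the pigeonhole argument over tasks is from [CCGV14]. Lutz and Bühlmann [LB06] choose the task and the atom jointly, a rule covered by Remark 1. Vogt [Vog18] showed that Boosting can miss a sparse vector that the Lasso recovers. Corollary 2.2 gives an exponential separation between the sizes of their coefficients.

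**Organisation of the paper** Section 2 treats a single task and Section 3 the Boost-Boost algorithms. The arguments are outlined in the main text and given in full in the Appendix.

## 2 Greedy algorithms on small dictionaries

### 2.1 A review of $\mathbb L_2$-Boosting

A dictionary is a finite set of unit vectors, called atoms, in a real Hilbert space. Let $\mathcal A(\mathcal D,B)$ be the set of combinations of atoms whose coefficients have $\ell_1$ norm at most $B$. Fix a step length $\gamma\in(0,1]$. The tolerance parameters $\mu$ and $\nu$ of [CCGV14] are set to $1$ throughout.

A *run* starts from $R_0=f$ and iterates

$$R_{k+1}=R_k-\gamma\langle R_k,\varphi_k\rangle\varphi_k,\qquad |\langle R_k,\varphi_k\rangle|=\lambda_k:=\max_{g\in\mathcal D}|\langle R_k,g\rangle|, \tag{1}$$

with $\varphi_k\in\mathcal D$. We call $\lambda_k$ the *level*, and set $\tau(\lambda)=\min\{k:\lambda_k\le\lambda\}$. With $\theta:=1-\gamma/2\in[1/2,1)$,

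$$\|R_k\|^2-\|R_{k+1}\|^2=2\theta\gamma\lambda_k^2. \tag{2}$$

Let $E(k,p)$ be the supremum of $\|R_k\|$ over all runs with $|\mathcal D|\le p$ and $f\in\mathcal A(\mathcal D,1)$. The *Boosting exponent* is

$$\alpha=\alpha(\gamma):=\sup\{s:\ E(k,\infty)=O(k^{-s})\}.$$

We use two known facts.

- For every $\gamma$, $\alpha\ge\frac{2-\gamma}{2(4-\gamma)}>0$. See [Tem00] and [CCGV14, Theorem 2.1].
- For unit steps, $\alpha(1)=0.182\ldots$ [Sil04, KS23]. This only serves to give numerical values.

The last two papers allow infinite dictionaries, which does not change $\alpha$. To reproduce $k$ steps, keep the selected atoms and add two atoms $f\pm z$, where $z$ lies in a new orthogonal direction.

### 2.2 The rate as a function of the number of atoms

**Theorem 2.1** *We have $\alpha<1/2$. For every $\varepsilon>0$, there are positive constants $c=c(\gamma,\varepsilon)$ and $C=C(\gamma)$ such that, for all $k\ge1$ and $p\ge6$,*

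$$c\min\{e^{cp}k^{-1/2},\,k^{-\alpha-\varepsilon}\}\le E(k,p)\le C\min\{e^{12p}k^{-1/2},\,k^{-\alpha}\}.$$

*The lower bound is attained by runs in which every selection is unique.*

The rate is therefore $k^{-1/2+o(1)}$ when $p=o(\log k)$, and $k^{-\alpha+o(1)}$ when $p/\log k\to\infty$.

**Corollary 2.2** *Let $M(p)$ be the supremum of the $\ell_1$ norms of the coefficient vectors produced by Boosting, over $|\mathcal D|\le p$ and $f\in\mathcal A(\mathcal D,1)$. For some $c=c(\gamma)>0$ and all $p\ge6$,*

$$ce^{cp}\le1+M(p)\le e^{12p}.$$

In the same noiseless setting, every Lasso solution has $\ell_1$ norm at most $1$.

The lower bound is proved in two steps. We first turn any sufficiently slow run into a smooth self-similar curve. We then make Boosting follow a polygon inscribed in this curve. Along each side, two nearly opposite atoms alternate for a long time, and two more atoms open and close the side. The number of iterations per side grows geometrically, so $k$ iterations use only $O(\log k)$ atoms.

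## 3 Boost-Boost algorithms for multi-task situations

### 3.1 The two selection rules

Let $R^i$ be the current residual of task $i$, initially $f^i$. An iteration chooses a task with the largest score

$$\|R^i\|^2\quad\text{[Residual }L^2\text{ norm]}\qquad\text{or}\qquad\sum_{g\in\mathcal D}\langle R^i,g\rangle^2\quad[\mathcal D\text{-Correlation sum}],$$

and applies (1) to it. For the two rules, let $E_{\rm res}(k,m,p)$ and $E_{\rm corr}(k,m,p)$ be the suprema of $\max_i\|R^i\|$ after $k$ iterations, over $|\mathcal D|\le p$ and $f^1,\dots,f^m\in\mathcal A(\mathcal D,1)$.

### 3.2 Exact rates in the deterministic setting

**Theorem 3.1** *Let $k\ge m\ge2$ and $p\ge6$. Set $\bar k=k/m$ and $\beta=\alpha/(1+2\alpha)$.*

*(i) $E(\lfloor\bar k\rfloor,p)\le E_{\rm res}(k,m,p)\le E(\lceil\bar k\rceil-1,p)$.*

*(ii) For every $\varepsilon>0$, there are positive constants $c=c(\gamma,\varepsilon)$ and $C=C(\gamma)$ such that*

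$$c\min\{1,\,e^{cp}\bar k^{-1/2},\,p^{\beta}\bar k^{-\alpha-\varepsilon}\}\le E_{\rm corr}(k,m,p)\le C\min\{1,\,e^{13p}\bar k^{-1/2},\,p^{\beta}\bar k^{-\alpha}\}.$$

*The lower bound in (ii) holds however ties are broken.*

To reach a small fixed accuracy, the Residual $L^2$ norm rule thus needs $O(m)$ iterations. The $\mathcal D$-Correlation sum rule needs $m\,p^{1/(1+2\alpha)+o(1)}$ in the worst case. For $\gamma=1$, we have $\beta=0.133\ldots$ and $1/(1+2\alpha)=0.73\ldots$.

**Remark 1** Suppose that the score is the $\ell_r$ norm of the correlations, with $1\le r\le\infty$. The same proof, with $p^{1/r}$ in place of $\sqrt p$, gives (ii) with $2\beta/r$ in place of $\beta$. Within this family, only the joint choice of task and atom ($r=\infty$) has a dimension-free rate.

**Remark 2** Eigenvalue bounds on the active atoms do not remove the dependence on $p$. Take orthonormal vectors $v_0,\dots,v_s,\zeta,z_1,z_2,\dots$. The atoms are the $v_l$, the vector $\zeta$, and $32s^2$ vectors $(\zeta+z_l)/\sqrt2$. Let

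$$f^1=v_0,\qquad f^2=\frac1{2s}\sum_{l=1}^sv_l+\frac{\zeta}{4s}.$$

The active atoms are orthonormal. Yet the correlation sum of task 2 exceeds $1$ during the first $s$ iterations, so task 1 is not updated.

Hence the constant in [CCGV14, Theorem 3.1(ii)] must also depend on the inactive atoms. Their contribution is missing from the upper bound of Lemma B.2(ii) there.

### 3.3 Consistency in the noisy setting

We now observe $n$ independent copies of $(X,Y)$, with $Y^i=f^i(X)+\epsilon^i$. All inner products are replaced by their empirical versions $\langle\cdot,\cdot\rangle_{(n)}$, as in [CCGV14, Algorithm 4]. Assume that the atoms are uniformly bounded, with $\mathbb E g(X)^2=1$. The noise is centred, independent of $X$, and has bounded variance.

Let $m=2$, and let $\hat G_k^i$ be the fits of the $\mathcal D$-Correlation sum rule. The error at the best stopping time is

$$\mathrm{Err}_n=\inf_k\max_i\|f^i-\hat G^i_k\|_{(n)}.$$

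**Proposition 3.2** *(i) If $p_n=o(n)$, then $\mathrm{Err}_n\to0$ in probability.*

*(ii) If $\liminf p_n/n>0$, there is a model with standard Gaussian noise and a single active atom, of fixed coefficient, such that $\liminf\mathbb P(\mathrm{Err}_n\ge c)>0$ for some $c>0$.*

A restriction on $p_n$ is therefore unavoidable for this rule, however it is stopped.

## 4 Concluding remarks

The size of the dictionary acts at two scales. Around $p\asymp\log(k/m)$, Boosting passes from the exponent $1/2$ to its worst exponent $\alpha$. Beyond this scale, the exponent of the Residual $L^2$ norm rule no longer changes, while the $\mathcal D$-Correlation sum rule loses a further factor $p^\beta$.

The bounds are expressed through $\alpha(\gamma)$, which we do not compute. We leave open the removal of $\varepsilon$ from the lower bounds and the best constant in $e^{cp}$.

## A Appendix: Proofs for a single task

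Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $k$, $m$ or $p$.

### A.1 Length of a run

**Lemma A.1** *If $|\mathcal D|\le p$ and $f\in\mathcal A(\mathcal D,1)$, then $1+\gamma\sum_k\lambda_k\le B:=e^{12p}$. Consequently,*

$$\|R_k\|^2\le B\lambda_k,\qquad\tau(\lambda)\le \frac B{\gamma\lambda},\qquad\|R_k\|^2\le \frac{B^2}{\gamma k}. \tag{3}$$

**Proof** Let $U_i=R_{\tau(2^{-i})}$ and $B_i=1+\gamma\sum_{k<\tau(2^{-i})}\lambda_k$, so that $B_0=1$. Since $U_i\in\mathcal A(\mathcal D,B_i)$, we have $|\langle U_i,U_j\rangle|\le B_i2^{-j}$. As $B_i$ is non-decreasing, the vectors $V_i=U_i/\sqrt{2^{-i}B_i}$ satisfy

$$|\langle V_i,V_j\rangle|\le2^{-|i-j|/2}.$$

Every finite Gram matrix of the $V_i$ therefore has norm at most $6$. Its rank is at most $p$, so $\sum_i\|V_i\|^2\le6p$.

The steps from $U_i$ to $U_{i+1}$ have level above $2^{-i-1}$. By (2), $\|U_i\|^2\ge2^{-i-1}(B_{i+1}-B_i)$. This reads $B_{i+1}\le B_i(1+2\|V_i\|^2)$, whence $\sup_iB_i\le e^{12p}$.

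The first two bounds in (3) follow at once. For the third, some $l<k$ has $\lambda_l\le B/(\gamma k)$, and $\|R_k\|\le\|R_l\|$. □

### A.2 From a slow run to a spiral

Let $0<a<2$. An *$a$-spiral* is a curve $(P(t))_{t\in\mathbb R}$ in a Hilbert space such that

$$\langle P(t),P(s)\rangle=e^{-at}F(s-t),$$

where $F$ is $C^1$, $F(0)=1$ and, for some $\eta<1$ and all real $u$,

$$|F(u)|\le Ce^{(1-a)u},\qquad|F'(u)|\le\eta\,\frac a{2\theta}\,e^{(1-a)u}. \tag{4}$$

By symmetry, $F(u)=e^{-au}F(-u)$, so $F'(0)=-a/2$.

**Lemma A.2** *Suppose that some run with $f\in\mathcal A(\mathcal D,1)$ satisfies $\|R_{\tau(\lambda)}\|^2>(1+4/\gamma)\lambda^a$ for some $\lambda>0$. Then an $a$-spiral exists.*

**Proof** *Step 1: one block.* Set $K^2=4/\gamma$ and $\kappa=1-\gamma/4$. Then $\kappa>\theta$ and $1+\kappa K^2=K^2$. Let $r(0)=K$, and $r(t)=\kappa Ke^{-t}$ for $t>0$. Append this coordinate to the run:

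$$Q(t)=\big(R_{\tau(e^{-t})},\,r(t)\big),\qquad t\ge0.$$

The function $\psi(t)=e^{at}\|Q(t)\|^2$ is left-continuous and jumps only downwards. Moreover,

$$\psi(0+)<\psi(0)\le1+K^2<\psi(-\log\lambda).$$

Hence there is a first $T>0$ with $\psi(T)=\psi(0)$, and $\psi\le\psi(T)$ on $[0,T]$.

For $b\in\{0,T\}$ and $t\in[0,T]$,

$$|\langle Q(t),Q(b)\rangle|\le e^{b-t}\|Q(b)\|^2. \tag{5}$$

Indeed, for $b=0<t$ the left side is at most $(1+\kappa K^2)e^{-t}=K^2e^{-t}$. For $b=T$, use Cauchy–Schwarz, $\psi(t)\le\psi(T)$ and $a<2$.

Define a measure $\sigma$ by $\sigma([s,s'))=\|Q(s)\|^2-\|Q(s')\|^2$. Split it as $\sigma_R+\sigma_r$ according to the two components of $Q$, and let

$$\pi=\frac{\sigma_R}{2\theta}+\frac{\sigma_r}{2\kappa}.$$

We claim that, for $t$ and $s\le s'$ in $[0,T]$,

$$|\langle Q(t),Q(s)-Q(s')\rangle|\le\int_{[s,s')}e^{v-t}\,\pi(dv). \tag{6}$$

There are three contributions to check.

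- Step $k$ of the run occurs at the time $v$ given by $e^{-v}=\min_{l\le k}\lambda_l$. It contributes at most $\gamma\lambda_ke^{-t}\le\gamma\lambda_k^2e^{v-t}$. Its $\pi$-mass is $\gamma\lambda_k^2$ by (2).
- For $v>0$, the bound $r(t)\le Ke^{-t}$ gives $r(t)|r'(v)|\le e^{v-t}|(r^2)'(v)|/(2\kappa)$.
- The jump of $r$ at $0$ contributes at most $K^2(1-\kappa)e^{-t}\le e^{-t}K^2(1-\kappa^2)/(2\kappa)$.

This proves (6). Since $\kappa>\theta$ and $\psi(T)=\psi(0)$, integration by parts gives

$$\Pi:=\int_{[0,T)}e^{av}\pi(dv)<\frac1{2\theta}\int_{[0,T)}e^{av}\sigma(dv)=\frac a{2\theta}\int_0^T\psi(x)\,dx. \tag{7}$$

*Step 2: repeating the block.* Keep $Q$ on $[0,T]$. On each interval $[jT,(j+1)T]$, $j\in\mathbb Z$, place an isometric copy of this block scaled by $e^{-ajT/2}$. Adjacent endpoints have equal norms, and we identify them. Attach the copies one at a time, placing the orthogonal complement of the shared endpoint in new orthogonal directions. Then, for $b\in T\mathbb Z$ and $s\le b\le t$,

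$$\langle Q(s),Q(t)\rangle=\frac{\langle Q(s),Q(b)\rangle\langle Q(b),Q(t)\rangle}{\|Q(b)\|^2}. \tag{8}$$

A shift by $T$ multiplies all inner products by $e^{-aT}$. Extend $\pi$ with the same scaling.

By (8) and induction, (5) holds for all $b\in T\mathbb Z$ and all real $t$. Inequality (6) also extends to all real times. By additivity, we may take $s,s'$ in one block and $t$ outside it. If $b$ is the endpoint of this block nearest to $t$, then (8) and (5) give

$$|\langle Q(t),Q(s)-Q(s')\rangle|\le e^{b-t}|\langle Q(b),Q(s)-Q(s')\rangle|,$$

and (6) applies at $b$. Finally, (5) and (6) together give $|\langle Q(t),Q(s)\rangle|\le Ce^{(1-a)s-t}$ for all $s,t$.

*Step 3: averaging.* Let $P_0(t)$ be the function $x\mapsto Q(x+t)$, viewed in $L^2([0,T],e^{ax}dx)$. By periodicity, $\langle P_0(t),P_0(s)\rangle=e^{-at}F_0(s-t)$, where

$$F_0(u)=\int_0^Te^{ax}\langle Q(x),Q(x+u)\rangle\,dx.$$

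Step 2 gives $|F_0(u)|\le Ce^{(1-a)u}$. The measure $e^{av}\pi(dv)$ is $T$-periodic. Using (6), Fubini's theorem and the substitution $y=v-x$, we obtain

$$|F_0(u')-F_0(u)|\le\int_0^Te^{ax}\!\int_{[x+u,x+u')}\!e^{v-x}\pi(dv)\,dx=\Pi\int_u^{u'}e^{(1-a)y}dy.$$

Now replace $P_0(t)$ by $\delta^{-1}\int_0^\delta P_0(t+y)\,dy$. This replaces $F_0$ by

$$F_\delta(u)=\delta^{-2}\iint_{[0,\delta]^2}e^{-ay}F_0(u+y'-y)\,dy\,dy'.$$

The function $F_\delta$ is $C^1$ and satisfies $|F_\delta'(u)|\le e^{\delta}\Pi e^{(1-a)u}$. As $\delta\to0$, $F_\delta(0)\to F_0(0)=\int_0^T\psi$. By (7), $F_\delta/F_\delta(0)$ satisfies (4) for small $\delta$. □

### A.3 Following a spiral with few atoms

**Lemma A.3** *Given an $a$-spiral, there are $\Delta,c,C>0$ and an integer $j_*\ge0$ with the following property. Write $\ell_j=e^{-j\Delta}$. For all integers $J\ge I\ge j_*$, there exist a dictionary of $4(J-I)+6$ atoms, a function $f\in\mathcal A(\mathcal D,C\ell_I^{a-1})$ and an integer $N\ge c\ell_J^{a-2}$ such that $\varphi_0,\dots,\varphi_N$ are unique and*

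$$\min_{k\le N}\lambda_k\ge\ell_J/2,\qquad\lambda_N\le2\ell_J,\qquad\|R_N\|^2\ge c\ell_J^a.$$

**Proof** The symbols $\sim$ and $o(1)$ refer to taking $\Delta$ small and then $j_*$ large. They are uniform in $j\ge j_*$, $I$ and $J$.

*Step 1: the polygon.* Set

$$P_j=P(j\Delta),\qquad w_j=\frac a{2\theta}\int_{j\Delta}^{(j+1)\Delta}e^{(1-a)s}ds,\qquad h_j=\frac{P_j-P_{j+1}}{w_j}.$$

Integrating (4) gives $|\langle P(t),h_i\rangle|\le\eta e^{-t}$. Together with $F'(0)=-a/2$, this shows that every point $x$ of the side $[P_j,P_{j+1}]$ satisfies

$$\langle x,h_j\rangle\sim\theta\ell_j,\qquad|\langle x,h_i\rangle|\le\eta\ell_j\quad\text{for all }i. \tag{9}$$

For fixed $\Delta$, $\|h_j\|$ is proportional to $\ell_j^{1-a/2}$, which tends to $0$. The ratio $w_j/\ell_j$ is proportional to $\ell_j^{a-2}$, which tends to infinity.

*Step 2: the residuals.* If $R\ne R'$ satisfy

$$\gamma\langle R,R-R'\rangle=\|R-R'\|^2, \tag{10}$$

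then $R'=R-\gamma\langle R,g\rangle g$ for the atom $g=(R-R')/\|R-R'\|$.

Take orthonormal vectors $z_j,z_j^0,z_j^1$, called *markers*, orthogonal to the spiral. Each residual will be a point of the polygon plus a positive multiple of one marker. For $R=x+yz$ and $R'=x-sh_j+y'z'$, with distinct markers $z,z'$, Equation (10) reads

$$(1-\gamma)y^2+y'^2=\gamma s\langle x,h_j\rangle-s^2\|h_j\|^2. \tag{11}$$

Start from $f=P_I+(\gamma\ell_I/\sqrt2)z_I$. Suppose that we have reached $P_j+yz_j$, with $y\sim\gamma\ell_j/\sqrt2$. Let $L=\lceil w_j/(\gamma\ell_j)\rceil$. For a parameter $s\in[0,2\gamma\ell_j]$, put $x_0=P_j-sh_j$ and define $\rho\in(0,1)$ by

$$\rho^L=\langle P_{j+1},h_j\rangle/\langle x_0,h_j\rangle.$$

Let $x_i$ be the point of the side with $\langle x_i,h_j\rangle=\rho^i\langle x_0,h_j\rangle$. Then $x_L=P_{j+1}$, and $x_i-x_{i+1}=\rho^is_0h_j$ for some $s_0>0$. Since $\rho^L\sim1$ and $\sum_{i<L}\rho^is_0=w_j-s$, we have $s_0\sim\gamma\ell_j$.

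Define $y_i=\rho^iy_0$, where $y_0>0$ solves

$$(1-\gamma+\rho^2)y_0^2=\gamma s_0\langle x_0,h_j\rangle-s_0^2\|h_j\|^2.$$

By (9), $y_i\sim\gamma\ell_j/\sqrt2$ for $0\le i\le L$. This estimate is uniform in $s$ and does not involve $y$, so errors do not accumulate from side to side. We prescribe the residuals

$$P_j+yz_j,\qquad x_i+y_iz_j^{\,i\bmod2}\quad(0\le i<L),\qquad P_{j+1}+y_Lz_{j+1}.$$

By homogeneity, every step after the first satisfies (11). For the first step, the left side of (11) is continuous in $s$ and is $\sim\theta\gamma^2\ell_j^2$. The right side vanishes at $s=0$ and is $\sim2\theta\gamma^2\ell_j^2$ at $s=2\gamma\ell_j$. So (11) has a root $s$, and any root satisfies $s\sim\gamma\ell_j$. We fix one, and repeat the construction for $j=I,\dots,J$.

*Step 3: the atoms.* Apart from the first and the last, the steps on a side alternate between two directions. Each side thus needs four atoms: an entry atom, two alternating atoms and an exit atom. Each has the form

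$$\frac{1+o(1)}{\sqrt2}\,z-\frac{1+o(1)}{\sqrt2}\,z'+(1+o(1))h_j.$$

We call the marker $z$ its tail and $z'$ its head. Consider a residual on side $j$, with marker $z$. By (9), its correlation with an atom is:

- $(\theta+\gamma/2+o(1))\ell_j=(1+o(1))\ell_j$, if $z$ is the tail of the atom;
- $(\theta-\gamma/2+o(1))\ell_j=(1-\gamma+o(1))\ell_j$, if $z$ is its head;
- at most $(\eta+o(1))\ell_j$ in absolute value, otherwise.

By (4), the residual also satisfies $|\langle R,f\rangle|\le C\ell_I^{a-1}\ell_j$. Moreover, $\|f\|\le2\ell_I^{a/2}\le2\ell_I^{a-1}$. Let $B$ be a large constant times $\ell_I^{a-1}$, and add the two atoms $f/B\pm z_*$, where $z_*$ has the appropriate length and a new orthogonal direction. Then $f\in\mathcal A(\mathcal D,B)$, and these two atoms have correlations of at most $\ell_j/2$ in absolute value.

The prescribed atom is therefore always a maximiser, with level $\sim\ell_j$. The only ties are between an exit atom and the alternating atom with the same tail. These two atoms differ only in their heads.

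*Step 4: removing the ties.* The tied residuals on side $j$ are $R^{(i)}=\bar x+\rho^iv$, for $i\equiv L-1\pmod 2$. Here $\bar x$ is the component of $P_j$ orthogonal to $h_j$, and $v\ne0$ is a fixed vector orthogonal to $\bar x$.

We have $\bar x\ne0$. Otherwise, by self-similarity, all the $P_i$ would be collinear. This would give $|\langle P_i,P_0\rangle|=\ell_i^{a/2}$, whereas (4) gives the bound $C\ell_i$.

Let $\omega=\rho^{L-2}\bar x/\|\bar x\|^2-v/\|v\|^2$. Then $\langle R^{(i)},\omega\rangle=\rho^{L-2}-\rho^i$, which is positive for $i=L-1$ and negative for $i\le L-3$. Add a small positive multiple of $\omega$ to the exit atom, and restore its norm by adjusting its coefficient on $z_{j+1}$. The exit atom now wins strictly at $i=L-1$ and loses strictly before.

The residual passed to the next side moves by an arbitrarily small vector. The intermediate value argument of Step 2, applied to (10), still provides an entry step from this residual, with the same estimates. That step removes the displacement, at the price of an arbitrarily small extra component in the entry atom. We build the sides in order, with perturbations much smaller than $\ell_J$. All other comparisons of Step 3 have a margin of at least $c\ell_J$, so they persist.

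Let $R_N$ be the residual just before the last exit. Then $N\ge w_J/(\gamma\ell_J)\ge c\ell_J^{a-2}$ and $\|R_N\|^2\ge\|P_{J+1}\|^2\ge c\ell_J^a$. □

### A.4 Proof of Theorem 2.1 and Corollary 2.2

Suppose that an $a$-spiral exists. Given $k$, take the least $J\ge j_*$ with $c\ell_J^{a-2}\ge k$, so that $\ell_J^{a-2}\asymp k$. After rescaling $f$, Lemma A.3 gives, for $j_*\le I\le J$,

$$E\big(k,4(J-I)+6\big)\ge c\,\ell_J^{a/2}\ell_I^{1-a}\ge c\,k^{-1/2}e^{(1-a)\Delta(J-I)}. \tag{12}$$

With $I=j_*$, this yields $E(k,\infty)\ge ck^{-a/(4-2a)}$. Hence $\alpha\le a/(4-2a)$.

*The exponent is below $1/2$.* Take $F(u)=e^{-au/2-u^2/8}$. The associated kernel $e^{-a(s+t)/2}e^{-(s-t)^2/8}$ is positive semi-definite, and the first bound in (4) holds. For $a=1$ and $x=1+u/2$,

$$2|F'(u)|=|x|e^{(1-x^2)/2}\le1<1/\theta.$$

By continuity and Gaussian decay, the second bound in (4) holds for some $a<1$. Thus $\alpha<1/2$. Define $a_*\in(0,1)$ by $\alpha=a_*/(4-2a_*)$, that is, $a_*=4\beta$. No $a$-spiral exists for $a<a_*$.

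*Upper bounds.* Consider the following property, required of all runs with $f\in\mathcal A(\mathcal D,1)$ and all $\lambda>0$:

$$\|R_{\tau(\lambda)}\|^2\le(1+4/\gamma)\lambda^a. \tag{13}$$

If it holds, then (2) gives $\tau(\lambda)-\tau(2\lambda)\le C\lambda^{a-2}$. Summing over dyadic levels, we get

$$\tau(\lambda)\le C\lambda^{a-2},\qquad\text{and therefore}\qquad E(k,\infty)\le Ck^{-a/(4-2a)}. \tag{14}$$

By Lemma A.2, (13) holds for every $a<a_*$. Its constant does not depend on $a$, so (13) and (14) hold for $a=a_*$. With (3), this proves the upper bound of the theorem.

*Lower bounds.* For $a\in(a_*,1)$, (14) would contradict the definition of $\alpha$. So (13) fails, and an $a$-spiral exists. Choose such an $a$ with $a/(4-2a)\le\alpha+\varepsilon$. Apply (12) with $I=\max\{j_*,J-\lfloor(p-6)/4\rfloor\}$. The two possible values of $I$ give the two terms of the lower bound.

For the corollary, take $I=j_*$ and $J=j_*+\lfloor(p-6)/4\rfloor$, and rescale $f$ into $\mathcal A(\mathcal D,1)$. Then $R_N\in\mathcal A(\mathcal D,1+M(p))$, so

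$$1+M(p)\ge\|R_N\|^2/\lambda_N\ge c\ell_J^{a-1}\ge ce^{cp}.$$

The upper bound is Lemma A.1. □

## B Appendix: Proofs for the Boost-Boost algorithms

### B.1 Proof of Theorem 3.1

The updates received by each task form the beginning of a run.

*Part (i).* Some task is updated at least $\lceil\bar k\rceil$ times. At its last selection it has the largest residual, which gives the upper bound. For the lower bound, take identical tasks. One of them receives at most $\lfloor\bar k\rfloor$ updates. This lower bound is valid for both rules.

*Upper bound in (ii).* Choose $\lambda$ such that every run has $\tau(\lambda)<\bar k$. Then some task is selected at a moment when its level is at most $\lambda$. Its score is at most $p\lambda^2$, so every task has level at most $\sqrt p\,\lambda$ at that moment.

By (14), we may take $\lambda=C\bar k^{-1/(2-a_*)}$. Then (13) bounds all residual norms by

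$$C(\sqrt p\,\lambda)^{a_*/2}\le Cp^\beta\bar k^{-\alpha}.$$

By (3), we may also take $\lambda=2e^{12p}/(\gamma\bar k)$, which gives the bound $Cp^{1/4}e^{12p}\bar k^{-1/2}$. Finally, residual norms never increase and never exceed $1$.

*Lower bound in (ii).* Let $\Lambda=\log(2\bar k)$, and let $C_0$ be a constant fixed below. If $p\le C_0\Lambda$, then $p^\beta\le C\bar k^{\varepsilon/2}$. Identical tasks and Theorem 2.1, applied with $\varepsilon/2$, give the claim.

Assume now that $p>C_0\Lambda$. Fix $a\in(a_*,1)$ with $a/(4-2a)<\alpha+\varepsilon$. Apply Lemma A.3 with $I=j_*$, and rescale. For every small $\lambda$, we obtain a dictionary $\mathcal D_\lambda$ of at most $C\log(1/\lambda)$ atoms, a function $f_\lambda\in\mathcal A(\mathcal D_\lambda,1/2)$ and an integer $N_\lambda\ge c\lambda^{a-2}$. Up to step $N_\lambda$, the selections are unique and the levels are at least $\lambda$. At step $N_\lambda$, the level is at most $C\lambda$ and the squared residual norm is at least $c\lambda^a$.

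Set

$$\lambda=c_1\bar k^{-1/(2-a)},\qquad\lambda'=c_2\min\{1,\sqrt p\,\lambda/\Lambda\}.$$

Take $c_1$ so small that $N_\lambda\ge2\bar k$. After $N_{\lambda'}$ steps, the score of $f_{\lambda'}$ on its own dictionary is at most

$$C|\mathcal D_{\lambda'}|\lambda'^2\le C\big(\Lambda+\log(1/c_2)\big)c_2^2\,p\lambda^2/\Lambda^2.$$

Take $c_2$ so small that this is less than $p\lambda^2/16$. Then take $C_0$ so large that $|\mathcal D_\lambda|+|\mathcal D_{\lambda'}|\le p/2$.

Place the two dictionaries in orthogonal subspaces. Complete them to $p$ atoms with $\zeta$ and vectors $(\zeta+z_l)/\sqrt2$, where $\zeta,z_1,z_2,\dots$ are new orthonormal directions. Let

$$f^1=f_{\lambda'},\qquad f^2=\dots=f^m=f_\lambda+\tfrac\lambda2\,\zeta.$$

Consider a task $i\ge2$ that has received at most $N_\lambda$ updates. It has not selected any added atom, because their correlations are at most $\lambda/2$. These atoms alone give it a score of at least $(p/2)(\lambda^2/8)=p\lambda^2/16$.

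Since $k\le(m-1)N_\lambda$, such a task exists at every iteration. Task 1 therefore receives at most $N_{\lambda'}$ updates, and

$$\|R^1\|\ge c\lambda'^{a/2}\ge c\min\{1,\,p^{a/4}\bar k^{-a/(4-2a)}\Lambda^{-a/2}\}\ge c\min\{1,\,p^\beta\bar k^{-\alpha-\varepsilon}\}.\qquad\square$$

### B.2 Proof of Proposition 3.2

In both parts, all atoms satisfy $\|g\|_{(n)}^2\le3/2$ with probability tending to $1$. This follows from Hoeffding's inequality in (i), and from the construction in (ii). A step of level $\lambda$ then lowers the training error by at least $\gamma\lambda^2/2$.

*(i)* The selected levels are square-summable, so the largest score tends to $0$ as $k\to\infty$. Both fits therefore converge to the least-squares fits, whose mean squared errors are $O(p_n/n)$.

*(ii)* Choose $c_0>0$ such that $d=\lfloor c_0n\rfloor$ satisfies $2d+1\le p_n$ for large $n$. Let $Z$ be uniform on $\{1,2,3\}$, and let the $\xi_l$ be independent random signs. The dictionary has three groups, which are empirically orthogonal:

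- the atom $g_1=\sqrt3\,\mathbf 1_{Z=1}$;
- $d$ *random* atoms $\sqrt3\,\mathbf 1_{Z=2}\,\xi_l$;
- $d'=p_n-d-1\ge d$ *repeated* atoms, equal to $\zeta=\sqrt3\,\mathbf 1_{Z=3}$.

The repeated atoms are made distinct by sign changes on an event of probability $n^{-2}$, which the sample misses with probability tending to $1$.

Take $f^1=\sqrt{c_0}\,g_1$ and $f^2=0$, and set $W_i=\sqrt n\langle\epsilon^i,\zeta\rangle_{(n)}$. We work on the event $\{|W_1|\le1,\ 2\le|W_2|\le3\}$, whose probability has a positive limit.

The initial score of task 1 is at most $2c_0+d'/n+o_P(1)$. The score of task 2 is at least $4d'/n$ until it selects a repeated atom. Until then, task 1 is not updated, and its error is $\sqrt{c_0}+o_P(1)$.

Let $G$ be the fit of task 2 just before that selection. Its level is then $\lambda=|W_2|/\sqrt n\le3/\sqrt n$, and all its earlier levels were at least $\lambda$. Given the sampled values of $Z$ and of the noise, the correlations of $\epsilon^2$ with the random atoms are independent. The central limit theorem and the law of large numbers give

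$$\sum_{g\text{ random}}\langle G,g\rangle_{(n)}^2\ge\sum_{g\text{ random}}\big(|\langle\epsilon^2,g\rangle_{(n)}|-3/\sqrt n\big)_+^2\xrightarrow{\ \mathbb P\ }c_0\,\mathbb E\big(|\mathcal N(0,1)|-3\big)_+^2>0.$$

An $n\times d$ matrix of independent signs has norm at most $C(\sqrt n+\sqrt d)$ with probability tending to $1$ [Ver12, Theorem 5.39]. The empirical Gram matrix of the random atoms is thus bounded, and $\|G\|_{(n)}^2\ge c$.

Let $M$ be the sum of the absolute coefficient increments of task 2 so far, and $V$ the decrease of its training error. Then $V\ge\lambda M/2$, and

$$V=\|G\|_{(n)}^2+2\langle\epsilon^2-G,G\rangle_{(n)}\ge c-2\lambda M.$$

Hence $V\ge c/5$. The training error never increases, so every later fit of task 2 has norm at least $V/(2\|\epsilon^2\|_{(n)})$. At every iteration, one of the two errors is therefore bounded away from zero. □
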